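\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\newtcolorbox[auto counter, number within=section]{algbox}[2][]{%
    title=Algorithm~\thetcbcounter: {#2}, #1}
\newtcolorbox{funcbox}[1]{title={#1}}

\title{Simpler nearly-linear submodular maximization\\ for several classes of matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

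\begin{document}
\maketitle

\begin{abstract}
Maximizing a monotone submodular function over a matroid is a basic problem in combinatorial optimization and machine learning. Henzinger, Liu, Vondr\'ak and Zheng gave $(1-1/\ee-\eps)$-approximation algorithms with nearly-linear running time for laminar, graphic and transversal matroids. Their algorithms precede continuous greedy with a phase that shrinks the marginal values, and that phase needs a dynamic weighted data structure for each class.

We prove their theorem without this phase. We run the continuous greedy algorithm of Badanidiyuru and Vondr\'ak directly, but whenever we estimate a marginal value we discard the largest $\Theta(\eps)$ fraction of the samples. Then $O(\eps^{-2}\log(n/\eps))$ samples per estimate suffice on $n$ elements, whatever the rank. The tasks that remain on the matroid side are unweighted and have short solutions. The bounds also improve slightly: we use $O(n\eps^{-4}\log^2(n/\eps))$ value queries and time, plus $O(m\eps^{-2})$ time for a transversal matroid represented with $m$ edges.
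\end{abstract}

\section{Introduction}

Many selection problems ask for a feasible set that maximizes a monotone submodular function $f$, and the feasible sets often form a matroid. Nested quotas give laminar matroids, acyclicity gives graphic matroids, and assignment to slots gives transversal matroids. For every matroid, the continuous greedy algorithm followed by rounding achieves the ratio $1-1/\ee$~\cite{CCPV11}, and polynomially many value queries cannot achieve a better constant~\cite{NW78}. Much of the later work has therefore been about speed.

Badanidiyuru and Vondr\'ak~\cite{BV14} obtained the ratio $1-1/\ee-\eps$ with $O(nr\eps^{-4}\log^2(n/\eps))$ value queries for a matroid with $n$ elements and rank $r$. The factor $r$ comes from the number of samples they spend on each marginal value. Buchbinder, Feldman and Schwartz~\cite{BFS17} observed that fewer samples suffice after a preliminary greedy phase has made the marginal values small. Ene and Nguyen~\cite{EN19} implemented such a phase in nearly-linear time for partition and graphic matroids.

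Henzinger, Liu, Vondr\'ak and Zheng~\cite{HLVZ23} accelerated this approach and extended it to laminar and transversal matroids. Most of their machinery serves the preliminary phase. It has to detect outdated weights by sampling, and it has to maintain an independent set of large weight and large size while weights decrease and elements are frozen. This takes top trees, mergeable heaps, and a new dynamic weighted matching algorithm. We show that the phase can be omitted.

\subsection{Our contributions}

We give a short proof of the main result of~\cite{HLVZ23}, in the same cost model (see Section~\ref{sec:prelim}).

\begin{theorem}\label{thm:main}
Let $\cM=(\cN,\cI)$ be an explicitly given laminar, graphic or transversal matroid with $n$ elements, let $f\colon 2^{\cN}\to\mathbb{R}_{\ge0}$ be monotone and submodular, and let $0<\eps<1/2$. There is a randomized algorithm that makes $O(n\eps^{-4}\log^2(n/\eps))$ value queries and returns $S\in\cI$ with
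\[
\E[f(S)]\ge(1-1/\ee-\eps)\max_{I\in\cI}f(I).
\]
Its worst-case running time is
\begin{itemize}
\item $O(n\eps^{-4}\log^2(n/\eps))$ for laminar and graphic matroids;
\item $O(m\eps^{-2}+n\eps^{-4}\log^2(n/\eps))$ for a transversal matroid given by a bipartite graph with $m$ edges.
\end{itemize}
\end{theorem}

The corresponding bounds in~\cite{HLVZ23} are $O(n\eps^{-5}\log^2(n/\eps))$ queries, time $O_\eps(n\log^2n)$ for laminar and graphic matroids,\footnote{For a graphic matroid, our $n$ is the number of edges. The introduction of~\cite{HLVZ23} puts the number of vertices inside the logarithm, which is equivalent when the number of edges is polynomial in the number of vertices. Its query bound, and the time bound in its Section~4, are stated in terms of the number of elements, as here.} and time $O_\eps(m\log n+n\log^2n)$ for transversal matroids.

Our proof quotes three standard tools: the Dvoretzky--Kiefer--Wolfowitz inequality, linear-time selection, and, only for rounding in graphic matroids, link-cut trees. We prove everything else, including the analyses of continuous greedy and of swap rounding. Three more recent works also reach a nearly-linear number of value queries.

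\begin{itemize}
\item Buchbinder and Feldman~\cite{BF25} avoid sampling by working with an extended multilinear extension. They need no preliminary phase, but they use $\tilde O(n\cdot2^{O(1/\eps^4)})$ value queries.

\item Ganz Rozenman, Kulik, Schwartz and Singh~\cite{GKSS26} replace continuous greedy and rounding by a Poisson process of swaps. For partition matroids they use fewer queries than we do. Their fast algorithms in the value oracle model keep a preliminary greedy phase.

\item Terao~\cite{Ter26} obtains a nearly-linear number of value and independence queries for \emph{every} matroid, which our result does not imply. His algorithm is a local search on a lifted matroid, guided by an auxiliary potential. It needs no preliminary phase, and it runs $O(\eps^{-3})$ phases of $O(n\eps^{-5}\log^2(n/\eps))$ value queries each. His theorems count queries. To deduce running times one would also need a data structure that finds exact exchanges in a changing basis, which for transversal matroids is a dynamic matching problem.
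\end{itemize}

\subsection{Technical Overview}

\paragraph{The submodular optimization framework.}
Continuous greedy ranks an element $e$ by the mean of its marginal value $f(e\mid R)$ over a random set $R$. This variable can be as large as the optimum while its mean is $r$ times smaller, so a few samples do not determine the mean.

The analysis needs less than an accurate mean. First, the algorithm must not overestimate the elements it takes. Second, its estimates for the elements of an optimal set $O$ must add up to roughly $f(O)-\E[f(R)]$ or more. For the second requirement, we may cap the marginal value of each $o\in O$ at its share $a_o$ of $f(O)$. The shares sum to $f(O)$, so we can afford an error of $O(\eps a_o)$ for each $o$.

The algorithm does not know the shares. However, a trimmed mean stays below the true mean, and it is at least the mean capped at $a$, minus $O(\eps a)$, for \emph{all} caps $a$ at once. The trimmed mean is a classical estimator (see, e.g.,~\cite{LM21}), and the surrounding algorithm is that of~\cite{BV14}. The new step is to combine trimming with the capped marginal values, in Lemmas~\ref{lem:trim} and~\ref{lem:cap}.

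\paragraph{Data structures for various matroid constraints.}
Two tasks remain. The first is to grow an independent set under insertions. As observed in~\cite{HLVZ23}, an approximately maximum set is enough. We use a tree traversal for laminar matroids, component labels for graphic matroids, and short augmenting paths~\cite{HK73} for transversal matroids. Matching guarantees of this last kind are due to Bosek, Leniowski, Sankowski and Zych~\cite{BLSZ14}; we include a proof based on the distance labels of~\cite{AO91}.

The second task is to find the exchanges for swap rounding~\cite{CVZ10}. For laminar and transversal matroids, all exchanges between two sets can be listed in advance in linear time. This is an algorithmic form of the classical fact that these matroids are strongly base orderable (see~\cite{Sch03}). The alternating paths we use also appear in~\cite{HLVZ23}, with a quadratic time bound. For graphic matroids we follow Ene and Nguyen~\cite{EN19} in exchanging edges from the leaves upward.

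\section{Preliminaries}\label{sec:prelim}

\paragraph{Set notation.}
We write $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, $S\triangle T$ for the symmetric difference, and $\one_S$ for the indicator vector of $S$.

\paragraph{Submodular functions.}
Let $f(e\mid S)=f(S+e)-f(S)$. The function $f$ is monotone and submodular if $f(e\mid S)\ge f(e\mid T)\ge0$ for all $S\subseteq T\subseteq\cN$ and $e\in\cN$. We assume $f(\emptyset)=0$, since a ratio for $f-f(\emptyset)$ implies the same ratio for $f$. For $\bx\in[0,1]^{\cN}$, the random set $R(\bx)$ contains each element $e$ independently with probability $x_e$. The \emph{multilinear extension} $F(\bx)=\E[f(R(\bx))]$ is affine in each coordinate, and
\begin{equation}\label{eq:partial}
\frac{\partial F}{\partial x_e}(\bx)=\E[f(e\mid R(\bx)-e)]\ \ge\ \E[f(e\mid R(\bx))].
\end{equation}
By submodularity, the mixed second derivatives of $F$ are nonpositive.

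\paragraph{Matroids.}
For $U\subseteq\cN$, all maximal independent subsets of $U$ have the same size, $\rank(U)$. We consider three representations.
\begin{itemize}
\item A \emph{laminar} matroid is given by a rooted tree with $O(n)$ nodes whose leaves are the elements. Each node $v$ has an integer capacity $c_v\ge0$, and $S_v$ is the set of leaves in its subtree. A set $I$ is independent if $|I\cap S_v|\le c_v$ for all $v$.
\item A \emph{graphic} matroid is given by a graph with edge set $\cN$. The independent sets are the forests.
\item A \emph{transversal} matroid is given by a bipartite graph with sides $\cN$ and $W$ and with $m$ edges. A subset of $\cN$ is independent if some matching covers it.
\end{itemize}
In linear time we delete all isolated vertices and all elements $e$ with $\{e\}\notin\cI$. We fix an optimal set $O\in\cI$ and put $\OPT=f(O)$ and $d=\max_e f(\{e\})$, so that $d\le\OPT$. We assume $d>0$, as otherwise $f$ is identically zero.

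\paragraph{Cost model.}
As in~\cite{EN19,HLVZ23}, an arithmetic operation, a coin flip and a value query each cost one unit. The unit for a query includes presenting its argument, which in continuous greedy, there as here, is a random set $R(\bx)$ or $R(\bx)+e$. (An element's coin need only be flipped when the oracle inspects that element, so sampling costs a constant times what the oracle spends reading its argument.) All work on the matroid is counted in full.

\section{Nearly-linear submodular maximization in one phase}

We use the parameters
\[
\ell=\lceil7/\eps\rceil,\qquad \delta=1/\ell,\qquad J=\lceil\ell\ln(n\ell)\rceil,\qquad Q=\ell(J+1)n,\qquad k=\ell^2\lceil\ln(2\ell Q)\rceil.
\]
The algorithm has $\ell$ rounds of $J+1$ passes each. It computes at most $Q$ estimates, each from $k$ samples.

\begin{algbox}[label=alg:framework]{Overall Framework}
\begin{enumerate}
\item Run \textsc{ContinuousGreedy} with the \textsc{TrimmedMean} estimator to obtain independent sets $B_1,\dots,B_\ell$.
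\item Round $\bx=\delta\sum_t\one_{B_t}$ to an independent set $S$, and return $S$.
\end{enumerate}
\end{algbox}

\subsection{Data structure requirements}\label{sec:reqs}

\paragraph{Approximate incremental oracle.}
This structure maintains an independent set $B$, initially empty. The operation $\textsc{Offer}(e)$ either \emph{accepts} $e$, adding it to $B$, or \emph{refuses} it, leaving $B$ unchanged. Each element is offered at most once. After every offer, the set $U$ of elements offered so far must satisfy
\begin{equation}\label{eq:oracle}
|B|\ge(1-\delta)\,\rank(U).
\end{equation}
An \emph{exact} oracle accepts $e$ whenever $B+e\in\cI$. It keeps $B$ maximal in $U$, so it satisfies~\eqref{eq:oracle}. The offers come in passes over $\cN$, and the oracle may prescribe the order in which a pass visits the elements.

\paragraph{Merging two independent sets.}
A \emph{swap} for $A,B\in\cI$ is a nonempty set $D\subseteq A\triangle B$ such that
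\[
|D\cap A|\le1,\qquad |D\cap B|\le1,\qquad A\triangle D\in\cI,\qquad B\triangle D\in\cI.
\]
A \emph{merge} repeatedly names a swap $D$ for the current sets. After each one, a coin decides whether $A$ is replaced by $A\triangle D$ or $B$ is replaced by $B\triangle D$. Either choice removes $D$ from $A\triangle B$. The merge ends when $A=B$.

\subsection{The \textsc{TrimmedMean} estimator}

\begin{funcbox}{\textsc{TrimmedMean}$(e,\bx)$}
Draw $k$ fresh independent samples of $X=f(e\mid R(\bx))$. Discard the largest $\delta k$ of them. Return the sum of the others, divided by $k$.
\end{funcbox}

A call makes $2k$ value queries and takes $O(k)$ time, since an order statistic can be selected in linear time~\cite{BFPRT73}. We call its output $w$ \emph{good} if
\begin{equation}\label{eq:good}
\E[\min\{X,a\}]-2\delta a\ \le\ w\ \le\ \E[X]\qquad\text{for all }a\ge0.
\end{equation}

\begin{lemma}\label{lem:trim}
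For every $e$ and $\bx$, the output is good with probability at least $1-\delta/Q$.
\end{lemma}

\begin{proof}
Let $p(s)=\Pr[X>s]$, and let $\hat p(s)$ be the fraction of the $k$ samples that exceed $s$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{DKW56,Mas90} states that, for any distribution of $X$,
\[
\Pr\Big[\sup_s|\hat p(s)-p(s)|>\delta\Big]\le2\exp(-2k\delta^2).
\]
By the choice of $k$, this is at most $\delta/Q$. Suppose that $|\hat p(s)-p(s)|\le\delta$ for all $s$. Exactly $k\max\{\hat p(s)-\delta,0\}$ of the retained samples exceed $s$, and the samples are nonnegative. Hence
\[
w=\int_0^\infty\max\{\hat p(s)-\delta,0\}\,ds.
\]
The integrand is nonnegative and lies between $p(s)-2\delta$ and $p(s)$. Therefore $w\le\int_0^\infty p(s)\,ds=\E[X]$ and $w\ge\int_0^a(p(s)-2\delta)\,ds=\E[\min\{X,a\}]-2\delta a$.
\end{proof}

Next we choose the caps, which appear only in the analysis. Order $O$ arbitrarily, and let $O_{<o}$ be the set of elements that precede $o$. For $o\in O$ define
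\[
a_o=f(o\mid O_{<o}),\qquad u_o(\bx)=\E\big[\min\{f(o\mid R(\bx)),\,a_o\}\big].
\]
Then $\sum_{o\in O}a_o=\OPT$ and $u_o(\bx)\le a_o\le d$. By submodularity, $u_o$ is nonincreasing in every coordinate.

\begin{lemma}\label{lem:cap}
For every $\bx\in[0,1]^{\cN}$, we have $\sum_{o\in O}u_o(\bx)\ge\OPT-F(\bx)$.
\end{lemma}

\begin{proof}
For every set $R$, monotonicity and submodularity give
\[
\OPT-f(R)\le f(R\cup O)-f(R)=\sum_{o\in O}f(o\mid R\cup O_{<o})\le\sum_{o\in O}\min\{f(o\mid R),\,a_o\}.
\]
Take expectations with $R=R(\bx)$.
\end{proof}

\subsection{The \textsc{ContinuousGreedy} algorithm}

We use the thresholds $\tau_j=(1-\delta)^jd$ for $j=0,\dots,J$. The choice of $J$ gives $n\tau_J\le\delta d\le\delta\,\OPT$.

\begin{algbox}[label=alg:cg]{\textsc{ContinuousGreedy}}
$\bx\gets\mathbf{0}$. For each round $t=1,\dots,\ell$:
\begin{enumerate}
\item Start a new approximate incremental oracle, and call its set $B_t$.
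\item For $j=0,\dots,J$, make a pass over the elements $e$ not yet offered in this round:
\begin{enumerate}
\item If $\textsc{TrimmedMean}(e,\bx)\ge\tau_j$, call $\textsc{Offer}(e)$.
\item If $e$ was accepted, set $x_e\gets x_e+\delta$ at once.
\end{enumerate}
\end{enumerate}
Return $B_1,\dots,B_\ell$.
\end{algbox}

Each coordinate rises at most once per round, so $\bx$ stays in $[0,1]^{\cN}$. At the end, $\bx=\delta\sum_t\one_{B_t}$.

\begin{lemma}\label{lem:gain}
Suppose that a round starts at $\bx$, ends at $\by$, and has only good estimates. Then
\[
F(\by)-F(\bx)\ge\delta\big((1-5\delta)\OPT-F(\by)\big).
\]
\end{lemma}

\begin{proof}
Let $B$ be the set accepted in the round. Let $\tau(e)$ be the threshold at which $e$ is offered, or $0$ if it is never offered, and write $\tau(S)=\sum_{e\in S}\tau(e)$. By~\eqref{eq:partial} and the upper bound in~\eqref{eq:good}, accepting $e$ increases $F$ by at least $\delta\tau(e)$. Thus
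\begin{equation}\label{eq:one}
F(\by)-F(\bx)\ge\delta\,\tau(B).
\end{equation}

The thresholds decrease. So for $s>0$, the set $U_s=\{e:\tau(e)\ge s\}$ consists of the elements offered up to some moment, and $B\cap U_s$ is the oracle's set at that moment. By~\eqref{eq:oracle}, $|B\cap U_s|\ge(1-\delta)\rank(U_s)\ge(1-\delta)|O\cap U_s|$. Integrating over $s$ gives
\begin{equation}\label{eq:two}
\tau(B)\ge(1-\delta)\,\tau(O).
\end{equation}

Now fix $o\in O$ and put $v_o=u_o(\by)-2\delta a_o$. Every point visited in the round is coordinatewise at most $\by$. Hence, by the lower bound in~\eqref{eq:good} with $a=a_o$, every estimate for $o$ in the round is at least $v_o$. We claim that
\[
\tau(o)\ge v_o-\delta a_o-\tau_J.
\]
This is clear if $v_o<\tau_J$. Otherwise let $j$ be the first index with $\tau_j\le v_o$. Since $v_o\le a_o\le\tau_0$, we have $\tau_j\ge(1-\delta)v_o\ge v_o-\delta a_o$. The element $o$ is offered in pass $j$ at the latest, so $\tau(o)\ge\tau_j$, and the claim follows. Summing over $O$ and applying Lemma~\ref{lem:cap}, we get
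\begin{equation}\label{eq:three}
\tau(O)\ge\sum_{o\in O}u_o(\by)-3\delta\,\OPT-n\tau_J\ge(1-4\delta)\OPT-F(\by).
\end{equation}
The lemma follows from \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, because $(1-\delta)(1-4\delta)\ge1-5\delta$ and $F(\by)\ge0$.
\end{proof}

\paragraph{Rounding the fractional solution.}
We use the swap rounding of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10}, and repeat its analysis.

\begin{lemma}\label{lem:round}
Given $B_1,\dots,B_\ell\in\cI$, a sequence of $\ell-1$ merges produces a random set $S\in\cI$ with $\E[f(S)]\ge F(\delta\sum_t\one_{B_t})$.
\end{lemma}

\begin{proof}
Start with $A=B_1$. For $t=2,\dots,\ell$, merge $A$ with $B=B_t$, applying each swap to $A$ with probability $1/t$ and to $B$ otherwise. Return the final set $A$ as $S$. Consider the point
\[
\by=\delta\Big((t-1)\one_A+\one_B+\sum_{i>t}\one_{B_i}\Big)\in[0,1]^{\cN}.
\]
It starts at $\delta\sum_t\one_{B_t}$, does not change between merges, and ends at $\one_S$. For a swap $D$, put $\bz=\one_{D\cap B}-\one_{D\cap A}$. The swap moves $\by$ by $(t-1)\delta\bz$ with probability $1/t$, and by $-\delta\bz$ otherwise, so the move has mean zero. The vector $\bz$ has at most one positive and at most one negative entry. Since $F$ is affine in each coordinate and has nonpositive mixed derivatives, it is convex in the direction $\bz$. By Jensen's inequality, no swap decreases $\E[F(\by)]$.
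\end{proof}

\subsection{Analysis of the overall framework}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Algorithm~\ref{alg:framework}. It computes at most $Q$ estimates. Each uses fresh samples, so Lemma~\ref{lem:trim} applies conditionally on the past. With probability at least $1-\delta$, all the estimates are therefore good.

Suppose they are, and put $V=(1-5\delta)\OPT$. By Lemma~\ref{lem:gain}, a round from $\bx$ to $\by$ satisfies $V-F(\by)\le(V-F(\bx))/(1+\delta)$. Since $(1+\delta)^{\ell+1}\ge\ee$, the final point $\bx$ has
\[
F(\bx)\ge\big(1-(1+\delta)^{-\ell}\big)V\ge(1-1/\ee-\delta)V.
\]
If some estimate is not good, the sets $B_t$ are still independent and $F(\bx)\ge0$. Lemma~\ref{lem:round} now gives
\[
\E[f(S)]\ge(1-\delta)(1-1/\ee-\delta)(1-5\delta)\OPT\ge(1-1/\ee-7\delta)\OPT\ge(1-1/\ee-\eps)\OPT.
\]

Computing $d$ and all the estimates takes $O(Qk)=O(n\eps^{-4}\log^2(n/\eps))$ queries and time. The remaining work consists of $\ell$ runs of the incremental oracle and $\ell-1$ merges. We prove the following bounds for them below.
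\begin{center}
\begin{tabular}{l|ccc}
 & laminar & graphic & transversal\\ \hline
one run of the oracle (Section~\ref{sec:ds}) & $O(nJ)$ & $O(n\log n)$ & $O(m\ell)$\\
one merge (Section~\ref{sec:rounding}) & $O(n)$ & $O(n\log n)$ & $O(m)$
\end{tabular}
\end{center}
The total is $O(Qk)$ for laminar and graphic matroids, and $O(m\eps^{-2})$ for transversal matroids.
\end{proof}

\section{Data structures for various matroids}\label{sec:ds}

We now implement the incremental oracle of Section~\ref{sec:reqs}. It is exact for the first two classes.

\subsection{Laminar matroids}

Before each pass, compute all the numbers $|B\cap S_v|$ from the leaves upward. The pass then visits the elements by a depth-first search of the tree.

When the search enters a node $v$, the stored value of $|B\cap S_v|$ is still current, so we know $|B\setminus S_v|$. This number does not change while the search is in the subtree of $v$. During that time, the constraint of $v$ is the fixed bound $|B|\le c_v+|B\setminus S_v|$. On entering $v$ we therefore set
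\[
\lambda_v=\min\{\lambda_{\mathrm{parent}(v)},\ c_v+|B\setminus S_v|\},
\]
omitting the first term at the root. At a leaf $e\notin B$, the set $B+e$ is independent exactly when $|B|<\lambda_e$. A pass takes $O(n)$ time, so a run takes $O(nJ)$ time.

\subsection{Graphic matroids}

Label each vertex with its component in the forest $B$, and keep a list of the vertices of each component. Accept an edge when its ends have different labels, and then relabel the smaller of the two components. There are at most $2n$ vertices, and the component of a vertex at least doubles whenever the vertex is relabeled. A run takes $O(n\log n)$ time.

\subsection{Transversal matroids}

We maintain a matching $M$ whose set of endpoints in $\cN$ is $B$. Direct the edges of $M$ from $W$ to $\cN$, and all other edges from $\cN$ to $W$. An augmenting path is then a directed path from an unmatched vertex of $\cN$ to an unmatched vertex of $W$, and augmenting reverses its arcs. Every vertex $u$ has an integer label $h(u)$, which is $0$ at the start of the run. An arc $u\to v$ is \emph{admissible} if $h(u)=h(v)+1$.

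\begin{funcbox}{\textsc{Offer}$(e)$}
Let $P$ be the path consisting of $e$ alone. While $h(e)<2\ell$, let $u$ be the last vertex of $P$ and perform the first step that applies:
\begin{enumerate}
\item If $u$ is an unmatched vertex of $W$, augment $M$ along $P$, accept $e$, and stop.
\item If there is an admissible arc $u\to v$, append $v$ to $P$.
\item Increase $h(u)$ by one. If $u\ne e$, remove $u$ from $P$.
\end{enumerate}
If $h(e)$ reaches $2\ell$, refuse $e$.
\end{funcbox}

\begin{lemma}
This oracle satisfies~\eqref{eq:oracle}, and a run takes $O(m\ell)$ time.
\end{lemma}

\begin{proof}
All arcs of $P$ are admissible, so the labels strictly decrease along $P$. Hence $P$ is a simple path with fewer than $2\ell$ arcs, and no label ever exceeds $2\ell$. The following invariant holds: every unmatched vertex of $W$ has label $0$, and $h(u)\le h(v)+1$ for every arc $u\to v$. Indeed, step~1 reverses only admissible arcs and unmatches no vertex. Step~3 applies only when $u$ is not an unmatched vertex of $W$ and $h(u)\le h(v)$ for all arcs $u\to v$.

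\emph{Approximation factor.} A refused element has label $2\ell$. By the invariant, every augmenting path from it has at least $2\ell$ edges, and so at least $\ell$ edges of $M$. Let $M^*$ be a maximum matching between the offered set $U$ and $W$. Then $M\triangle M^*$ contains $|M^*|-|M|=\rank(U)-|B|$ vertex-disjoint augmenting paths, each starting at a refused element. Thus $\ell(\rank(U)-|B|)\le|M|\le\rank(U)$, which is~\eqref{eq:oracle}.

\emph{Running time.} An edge $uv$ that is not an admissible arc out of $u$ cannot become one before $h(u)$ rises. If it is directed out of $u$, then $h(u)\le h(v)$. If it is directed into $u$, it can be reversed only when $h(u)<h(v)$. In both cases the inequality persists, because $h(v)$ never falls. So, by keeping a pointer into its edge list, each vertex scans that list only once per value of its label. These scans and all executions of step~3 take $O(m\ell)$ time. Each execution of step~2 is either undone by a step~3 or contributes an arc to one of at most $n\le m$ augmenting paths. Hence steps~1 and~2 also take $O(m\ell)$ time.
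\end{proof}

\section{Rounding the fractional solutions}\label{sec:rounding}

It remains to implement one merge of two independent sets $A$ and $B$.

\paragraph{Rounding with a transversal matroid constraint.}
Let $M_A$ and $M_B$ be matchings whose sets of endpoints in $\cN$ are $A$ and $B$. They are supplied by the oracle or by the previous merge. The components of $M_A\triangle M_B$ are alternating paths and cycles, and $A\triangle B$ is exactly the set of path ends that lie in $\cN$.

Take a path $P$ whose set $D$ of ends in $\cN$ is nonempty. If $|D|=2$, then $P$ has even length, so one end is in $A\setminus B$ and the other is in $B\setminus A$. The sets $M_A\triangle P$ and $M_B\triangle P$ are matchings whose sets of endpoints in $\cN$ are $A\triangle D$ and $B\triangle D$. Hence $D$ is a swap. Performing it on either matching takes $O(|P|)$ time and leaves the other components unchanged. The whole merge takes $O(m)$ time, and it ends with a matching for the merged set.

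\paragraph{Rounding with a laminar matroid constraint.}
Let $C=A\cap B$ at the start of the merge. We partition $A\triangle B$ into groups, working from the leaves upward. Each node collects the still unpaired elements of its subtree in two lists, one for $A\setminus B$ and one for $B\setminus A$. It pairs an element of one list with an element of the other until a list is empty, and passes the rest to its parent. Each pair is a group, and so is each single element left over at the root. With linked lists this takes $O(n)$ time.

The groups that meet $S_v$ are the pairs inside $S_v$, together with one group for each element left unpaired at $v$. Those elements all come from the same list. The number of groups that meet $S_v$ is therefore
\[
\max\{|S_v\cap(A\setminus B)|,\ |S_v\cap(B\setminus A)|\}\ \le\ c_v-|S_v\cap C|.
\]
It follows that every set consisting of $C$ and at most one element of each group is independent. Both $A$ and $B$ have this form, with exactly one element of each pair, and taking the symmetric difference with a group preserves the form. So we can name the groups as swaps, in any order.

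\paragraph{Rounding with a graphic matroid constraint.}
Root each tree of the forest $A$, and list the edges of $A\setminus B$ so that each comes after all those below it. Let $e=uv$ be the first edge remaining on the list, with lower end $v$, and let $T$ be the subtree of $A$ rooted at $v$. All edges of $T$ lie in $A\cap B$.

If $B+e$ is a forest, then $\{e\}$ is a swap. Otherwise $B$ contains a path from $v$ to $u$. Let $g$ be its first edge that leaves the vertex set of $T$. The only edge of $A$ leaving this set is $e\notin B$, so $g\notin A$. Now $A-e+g$ is a forest because $T$ is a component of $A-e$, and $B-g+e$ is a forest because $g$ lies on the unique cycle of $B+e$. Hence $\{e,g\}$ is a swap.

In either case the swap removes just $e$ from $A\setminus B$. If it is applied to $A$, it detaches $T$ and possibly hangs it back by the edge $g$, which then lies in $A\cap B$. This changes neither the orientation of the other edges of $A\setminus B$ nor which of them lies below which, so the list remains valid. When the list is exhausted we have $A\subseteq B$, and each edge of $B\setminus A$ is a swap by itself.

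To find $g$, note that the path edges before it belong to $T$, because $T\subseteq B$ is connected and $B$ is acyclic. So $g$ is the first edge of the path that is not in $A$. We store $B$ in the link-cut trees of Sleator and Tarjan~\cite{ST83}. On a rooted forest with $O(n)$ vertices and with edge costs, these support each of the following in $O(\log n)$ time: linking two trees, cutting an edge, finding the root of a vertex, making a vertex the root of its tree, and finding the cheapest edge between a vertex and its root, with ties broken toward the root.

Give cost $0$ to the edges of $B\setminus A$ and cost $1$ to the edges of $A\cap B$. To process $e=uv$, make $v$ the root of its tree in $B$. If the root of $u$ is not $v$, then $B+e$ is a forest. Otherwise the cheapest-edge query at $u$ returns $g$. After the swap, $O(1)$ further operations update the forest and the costs. The merge takes $O(n\log n)$ time. This completes the proof of Theorem~\ref{thm:main}.

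\begin{thebibliography}{BFPRT73}

\bibitem[AO91]{AO91}
R.~K. Ahuja and J.~B. Orlin.
Distance-directed augmenting path algorithms for maximum flow and parametric maximum flow problems.
\emph{Naval Research Logistics}, 38, 1991.

\bibitem[BF25]{BF25}
N.~Buchbinder and M.~Feldman.
Extending the extension: Deterministic algorithm for non-monotone submodular maximization.
In \emph{STOC}, 2025. arXiv:2409.14325.

\bibitem[BFPRT73]{BFPRT73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{Journal of Computer and System Sciences}, 7, 1973.

\bibitem[BFS17]{BFS17}
N.~Buchbinder, M.~Feldman, and R.~Schwartz.
Comparing apples and oranges: Query trade-off in submodular maximization.
\emph{Mathematics of Operations Research}, 42, 2017.

\bibitem[BLSZ14]{BLSZ14}
B.~Bosek, D.~Leniowski, P.~Sankowski, and A.~Zych.
Online bipartite matching in offline time.
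In \emph{FOCS}, 2014.

\bibitem[BV14]{BV14}
A.~Badanidiyuru and J.~Vondr\'ak.
Fast algorithms for maximizing submodular functions.
In \emph{SODA}, 2014.

\bibitem[CCPV11]{CCPV11}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM Journal on Computing}, 40, 2011.

\bibitem[CVZ10]{CVZ10}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Dependent randomized rounding via exchange properties of combinatorial structures.
In \emph{FOCS}, 2010.

\bibitem[DKW56]{DKW56}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz.
Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator.
\emph{Annals of Mathematical Statistics}, 27, 1956.

\bibitem[EN19]{EN19}
A.~Ene and H.~L. Nguyen.
Towards nearly-linear time algorithms for submodular maximization with a matroid constraint.
In \emph{ICALP}, 2019. arXiv:1811.07464.

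\bibitem[GKSS26]{GKSS26}
A.~Ganz Rozenman, A.~Kulik, R.~Schwartz, and M.~Singh.
A Poisson process for submodular maximization.
arXiv:2605.03071, 2026.

\bibitem[HK73]{HK73}
J.~E. Hopcroft and R.~M. Karp.
An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs.
\emph{SIAM Journal on Computing}, 2, 1973.

\bibitem[HLVZ23]{HLVZ23}
M.~Henzinger, P.~Liu, J.~Vondr\'ak, and D.~W. Zheng.
Faster submodular maximization for several classes of matroids.
In \emph{ICALP}, 2023. We refer to the version arXiv:2305.00122.

\bibitem[LM21]{LM21}
G.~Lugosi and S.~Mendelson.
Robust multivariate mean estimation: The optimality of trimmed mean.
\emph{Annals of Statistics}, 49, 2021.

\bibitem[Mas90]{Mas90}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18, 1990.

\bibitem[NW78]{NW78}
G.~L. Nemhauser and L.~A. Wolsey.
Best algorithms for approximating the maximum of a submodular set function.
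\emph{Mathematics of Operations Research}, 3, 1978.

\bibitem[Sch03]{Sch03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem[ST83]{ST83}
D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
\emph{Journal of Computer and System Sciences}, 26, 1983.

\bibitem[Ter26]{Ter26}
T.~Terao.
Nearly-linear query algorithm for submodular maximization subject to a matroid constraint.
arXiv:2611.05021, 2026.

\end{thebibliography}
\end{document}
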